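# Optimal Forgetting by Finite-State Connections in Covariance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** An associative memory that learns on-line has to forget, and exponential weight decay costs it a constant fraction of the batch Hebbian capacity. This paper finds the least possible cost for unbiased random patterns, when each connection is an arbitrary randomized machine with $S$ states that sees only its own Hebbian inputs. For keeping the latest $M$ patterns, the least relative loss of squared signal-to-noise ratio is $(1+o(1))/\log(S^2/M)$, provided that $S^2/M\to\infty$ and $\log S=o(M)$. Under mild bounds on $S$, on the error level and on the range of the weights, the same fraction of the capacity is lost. In every asymptotically optimal rule, the mean trace of a pattern is asymptotically flat for $M$ steps, and then decays at the rate $1-\log(S^2/M)/M$ over any fixed number of time constants.

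## 1 Introduction

This paper asks how much capacity an associative memory must give up in order to forget.

Akaho [2] considered a network that receives patterns without end and keeps no copy of them. He found the rate of weight decay that maximizes the number of recent patterns recalled, and showed that the resulting capacity is a constant fraction of that of batch learning. Decay is only one way to forget, however. A connection that recorded its last $M$ inputs could subtract each one when it expires, and would lose nothing. This takes $2^M$ states and gives up the small memory that makes on-line learning attractive. The question is therefore how far the capacity can be improved with a given number $S$ of states.

We answer it for unbiased patterns and for connections driven by the product of the two neuronal activities. When $S^2/M$ is large and $\log S$ is small compared with $M$, the optimal loss is asymptotic to $1/\log(S^2/M)$. We prove a lower bound for all such rules and construct a rule that attains it. Exponential decay then reappears as a necessary feature of optimal rules, but it begins only after a delay.

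Section 2 describes the model. Sections 3 and 4 state the theorems, section 5 gives the construction, and section 6 contains the proofs.

## 2 Associative memory model

Batch Hebbian learning stores about $n/(4\log n)$ patterns without error in $n$ neurons [16]. Forgetting has been modeled by decay [17][2], by bounded weights [18], and by Markov chains on finitely many synaptic states [3]. Lahiri and Ganguli [15] bounded the memory curves of such chains, and Benna and Fusi [5] obtained almost linear lifetimes from coupled hidden variables. Wang et al. [19] bounded the recall of any finite memory, summed over ages. These results do not determine how closely a given number of states can approach the batch capacity. Related work on sliding windows is discussed in section 7.

Let the pattern components $s_i(t)=\pm1$ be independent and unbiased. This is the non-sparse case of [2]. The connection from neuron $j$ to neuron $i\ne j$ receives the inputs $x_t=s_i(t)s_j(t)$.

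A *rule* consists of a set of at most $S$ states, two stochastic matrices $P_+$ and $P_-$, and a real function $g\not\equiv0$ of the state. On input $x_t$, the state moves from $V_{t-1}$ to $V_t$ according to $P_{x_t}$, and the weight becomes
$$w_t=g(V_t).$$
All connections use the same rule, with independent random choices. There is no external clock. We assume that $P=(P_++P_-)/2$ is irreducible and aperiodic, with stationary law $\pi$, and we consider the stationary regime. Logarithms are natural, and $\|\cdot\|$ is the $L^2$ norm.

The mean trace of a pattern of age $m\geq 0$ is
$$K(m)=E[w_t\,x_{t-m}].$$
We define the *efficiency* of a rule for the latest $M$ patterns by
$$\eta_M=\frac{M\,\{\min_{0\le m<M}K(m)\}^2}{\|w\|^2},\tag{1}$$
and put $\eta_M=0$ if the minimum is negative. Bessel's inequality gives $\eta_M\le1$, with equality for the batch weight $x_t+\dots+x_{t-M+1}$.

For comparison, the real-valued decay rule $w_t=(1-\varepsilon)w_{t-1}+x_t$ has
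$$\eta_M=M(2\varepsilon-\varepsilon^2)(1-\varepsilon)^{2M-2}.$$
Its maximum tends to $1/e$ and is reached at $\varepsilon\sim1/(2M)$. The ratio stated in [2] is $1/(2e)$, because the variance in equation (21) there sums the decay factors instead of their squares.

## 3 Memory capacity and number of states

Let $p_m$ be the probability that a given component of the pattern of age $m$ is recalled incorrectly, with ties counted as errors:
$$p_m=\Pr\Big\{s_i(t-m)\sum_{j\ne i}w_{ij}(t)s_j(t-m)\le0\Big\}.\tag{2}$$
The *capacity* at error level $p$ is the largest $M$ such that $p_m\le p$ for all $m<M$. Let $\Phi$ be the upper tail of the standard normal law, and put
$$\Phi(\theta)=p,\qquad M_0=n/\theta^2.$$
We call a rule *admissible* if $\max|g|\le n^{1/4}\|w\|$. This prevents a few connections from dominating the sum in (2).

**Theorem 1** *Let $n\to\infty$, with $n^{-3}\le p\le1/4$, $S^2/M_0\to\infty$ and $\log S\le n^{1/20}$. The capacity of batch Hebbian learning is $M_0(1+O(n^{-1/5}))$. The largest capacity of an admissible rule with at most $S$ states is*
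$$M_{\rm opt}=M_0\Big(1-\frac{1+o(1)}{\log(S^2/M_0)}\Big).\tag{3}$$

When $p=n^{-2}$, we have $M_0\sim n/(4\log n)$. By the union bound, all $M_{\rm opt}$ patterns are then recalled without any error, with probability tending to 1. In this case $\sqrt n$ states already give the batch capacity to leading order, with a relative loss asymptotic to $1/\log\log n$. With $n$ states the loss is asymptotic to $1/\log n$.

Theorem 1 follows from a statement about one connection, which needs no restriction on $g$.

**Theorem 2** *Put $\Delta=\log(S^2/M)$, and let $\Delta\to\infty$ and $\Delta/M\to0$. Over all rules with at most $S$ states,*
$$\sup\eta_M=1-\frac{1+o(1)}{\Delta}.\tag{4}$$
*This asymptotic value is attained by rules with $\max|g|=O(\Delta^{5/2})\|w\|$.*

Thus a connection with $\frac12\log_2M+B$ bits, where $1\ll B\ll M$, loses at best the fraction $(1+o(1))/(2B\log2)$, or about $0.72/B$.

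## 4 The trace of each pattern and the optimal decay rate

The efficiency (1) prescribes nothing about the shape of the trace after age $M$. Optimality nevertheless determines it.

**Theorem 3** *Under the conditions of Theorem 2, take any sequence of rules with at most $S$ states and $\eta_M=1-(1+o(1))/\Delta$. Scale the weights so that $\min_{m<M}K(m)=1$, and put*
$$\varepsilon_{\rm opt}=\frac{\log(S^2/M)}{M}.\tag{5}$$
*Then, for every fixed $C>0$,*
$$\sum_{0\le m<M}|K(m)-1|+\sum_{0\le j\le C/\varepsilon_{\rm opt}}\big|K(M+j)-(1-\varepsilon_{\rm opt})^j\big|=o(1/\varepsilon_{\rm opt}).\tag{6}$$

In particular, a rule whose trace drops abruptly to zero at age $M$ is not optimal. Formula (5) is the counterpart of the relation $\varepsilon_{\rm opt}=1/(2M)$ in [2]. The decay is postponed for $M$ steps, and is then faster by the factor $2\Delta$.

## 5 Construction of an optimal rule

Imagine that each input, on reaching age $N$, enters an urn of $D$ signs and ejects one of them at random. Let the weight be the sum of the last $N$ inputs and the signs in the urn. Then $K(m)=1$ for $m<N$, and $\|w\|^2=N+D$.

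At each step this weight changes by the new input minus the ejected sign. We may therefore run the urn in advance and store only the ejected signs. Since they are partly random, they can be chosen from a small codebook, at a cost of about $1/(2D)$ nats per step.

The ingredients are known. The urn is a permuting channel [1], and it also underlies the imaginary sliding window described in [6]. Simulating a channel by rejection sampling is a standard device [14]. The counter used below appears in [9] and, for Brownian motion, in [13].

**Parameters.** Let $D$ be a large integer and let $N\ge D^{5/4}$ be an integer. Put
$$\mu=\lceil D^{1/10}\rceil,\quad c=\lceil D/\mu\rceil,\quad \ell=\mu^2c,\quad R=\mu/2+\mu^{7/8}.$$
Then $\mu\le\ell/D\le\mu+o(1)$. Time is divided into *blocks* of length $\ell$, and each block into $\mu^2$ *cells* of length $c$.

**The urn.** Initially the urn holds $D$ independent fair signs, with sum $u_0$. At step $t$, a uniformly chosen sign $z_t$ is removed and a given sign $y_t$ is inserted, so that $u_t=u_{t-1}-z_t+y_t$. Given $u_0$ and $y$, the word $z\in\{\pm1\}^\ell$ has density $\Lambda_\ell$ with respect to the uniform law, where
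$$\Lambda_t=\prod_{s\le t}(1+z_su_{s-1}/D).$$
Let $\tau$ be the first $t$ with $\Lambda_t>e^R$, or $\infty$ if there is none. The *stopped urn* outputs independent fair signs after time $\tau$. Its density is $\Lambda_{\min(\tau,\ell)}\le2e^R$.

**The record of a block.** Fix a codebook of $\lceil2\mu e^R\rceil$ words in $\{\pm1\}^\ell$, together with one spare word. When a block ends, the connection does the following in one transition.

1. It draws $u_0$, and draws $y$ uniformly among the words having the same cell sums as the inputs of the block.
2. It scans the codebook, accepting a word with probability $\Lambda_{\min(\tau,\ell)}/(2e^R)$. It takes $z$ to be the first word accepted, or the spare word if none is accepted.
3. It records the sum of the block, $u_0$, and the index of $z$.

**State and weight.** The state consists of the time modulo $\ell$, the cell sums so far of the current block, and the records of the last $\lceil N/\ell\rceil$ complete blocks.

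At time $t$, let $t_0$ be the last block boundary and $t_1$ the last cell boundary not later than $t-N$. The block starting after $t_0$ is complete, and its record is still held. Using its $u_0$ and $z$, put
$$w_t=\sum_{t_0<s\le t}x_s+u_0-\sum_{s=1}^{t_1-t_0}z_s.\tag{7}$$
This is a function of the state.

**The counter.** When $M$ is much larger than $\Delta$, we put a counter in front of this rule. The counter adds up the inputs. On reaching $\pm L$, it passes that sign to the inner rule and returns to 0. If $a_t$ is its value and $V_t$ is the inner state, the weight is
$$w'_t=a_t+Lg(V_t).\tag{8}$$

## 6 Proof of theorems

We first prove the lower bound on the loss and Theorem 3. We then analyze the construction, and finally deduce Theorem 1.

In the first part put $D=M/\Delta$, so that $D\to\infty$ and $D=o(M)$. We consider rules with at most $S$ states that satisfy
$$K(m)\ge1\quad(0\le m<M),\qquad\|w\|^2\le M+2D.\tag{9}$$
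The deviation from the batch weight is the stationary sequence
$$e_t=w_{t+M}-\sum_{s=t+1}^{t+M}x_s.$$
Expanding the square gives
$$\|e_0\|^2=\|w\|^2-M-2\sum_{m<M}(K(m)-1)\le2D.\tag{10}$$
Put $h=\lceil D/\sqrt\Delta\rceil$, so that $h=o(D)$ and $M/h\le\Delta^{3/2}$. Let $U$ be uniform on $\{0,\dots,h-1\}$ and independent of everything else. We write $I$ for mutual information.

Although $\log S=\frac12\log M+\frac12\Delta$, the first lemma shows that essentially only the second term is available for coarse information about the past.

**Lemma 1** *Assume (9). If $Z$ is a function of $(x_s)_{s\le0}$ with at most $A$ values, then*
$$I(Z;V_U)\le\frac\Delta2+O\Big(\log\Delta+\frac{\log A}{\Delta}\Big).$$

Proof. We first find a function of the state that moves like a random walk. Put $f_j=P^jg$. We have
$$e_0=f_M(V_0)+\sum_{t=1}^M\{f_{M-t}(V_t)-f_{M-t+1}(V_{t-1})-x_t\},$$
and the terms in braces are martingale differences. By orthogonality, stationarity and (10),
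$$\sum_{j<M}\|f_j(V_1)-f_{j+1}(V_0)-x_1\|^2\le2D.$$
Define
$$f=\frac1M\sum_{j<M}f_j,\qquad b=f-Pf=\frac{g-f_M}{M},\qquad\xi_t=f(V_t)-Pf(V_{t-1}).$$
Convexity gives $\|\xi_1-x_1\|^2\le2/\Delta$. Also $\|b\|\le2\|w\|/M=O(M^{-1/2})$. Since $f(V_t)-f(V_{t-1})=\xi_t-b(V_{t-1})$, we get
$$\|f(V_1)-f(V_0)-x_1\|^2=O(1/\Delta).\tag{11}$$

Let $E_v$ denote expectation given $V_0=v$, and put
$$\Gamma(v)=E_v|f(V_h)-f(v)|+\sum_{0\le t<h}E_v|b(V_t)|.$$
The $\xi_t$ are orthogonal, so the mean of $\Gamma$ under $\pi$ is at most $\sqrt h\|\xi_1\|+2h\|b\|=O(\sqrt h)$. Let $G$ be the set of states with
$$E_v|f(V_1)-f(v)-x_1|\le\tfrac12,\qquad\Gamma(v)\le\Delta\sqrt h.$$
By (11) and Markov's inequality, $\pi(G^c)=O(1/\Delta)$.

Next we bound the number of visits to a state $v\in G$. Put $\psi=|f-f(v)|$. Convexity gives $P\psi\ge\psi-|b|$ at every state. At $v$ itself, $\psi(v)=0$ and $P\psi(v)\ge1/2$, because $|x_1|=1$. Hence
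$$\tfrac12\mathbf 1_{\{v\}}\le P\psi-\psi+|b|.$$
Summing expectations along the chain started at $v$ gives $\sum_{t<h}P^t(v,v)\le2\Gamma(v)$. By stopping at the first visit to $v$, the same bound holds for $\sum_{t<h}P^t(v',v)$ for every $v'$. Since $Z$ and $V_U$ are independent given $V_0$,
$$\Pr\{V_U=v\mid Z\}\le2\Delta/\sqrt h\qquad(v\in G).\tag{12}$$

For every probability vector $q$ on the states, $I(Z;V_U)$ is at most the mean of $\log(\Pr\{V_U=v\mid Z\}/q(v))$ evaluated at $v=V_U$. Let $q$ be one half of the uniform law plus one half of the unweighted average of the conditional laws of $V_U$ given $Z$. The ratio is then always at most $2A$. By (12), on $G$ it is at most
$$4S\Delta/\sqrt h=4\Delta\sqrt{M/h}\;e^{\Delta/2}\le4\Delta^2e^{\Delta/2}.$$
As $V_U$ has law $\pi$, we obtain $I(Z;V_U)\le\Delta/2+\log(4\Delta^2)+\pi(G^c)\log(2A)$. □

The second lemma turns this into an inequality for the trace. As in [11], we recover old inputs by letting the machine run on until they expire. Define
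$$Y(r)=w_r-\sum_{s=1}^rx_s,\qquad\bar K(r)=\frac1{h^2}\sum_{i,j=0}^{h-1}K(r+i+j).$$
For $0\le j\le M$,
$$Y(M-j)=e_{-j}+\sum_{s=-j+1}^0x_s,\qquad Y(M+j)=e_j-\sum_{s=1}^jx_s.\tag{13}$$

**Lemma 2** *Assume (9) and fix $C$. Let $Y=\sum_{\alpha=1}^3\lambda_\alpha Y(r_\alpha)$, where $|\lambda_\alpha|\le C$ and $|r_\alpha-M|\le CD$. Uniformly in these choices,*
$$2\sum_\alpha\lambda_\alpha\bar K(r_\alpha)\le1+\frac{\|Y\|^2}{D}+o(1).\tag{14}$$

Proof. By (10) and (13), $\|Y\|^2=O(D)$. Put $\kappa=\sum_\alpha\lambda_\alpha\bar K(r_\alpha)$ and $k=\lfloor\min_\alpha r_\alpha/h\rfloor$, so that $kh\sim M$. For $0\le i<k$ let
$$X_i=\sum_{-(i+1)h<s\le-ih}x_s.$$

Divide $[-\Delta\sqrt h,\Delta\sqrt h]$ into $O(\Delta^2)$ intervals of length at most $\sqrt h/\Delta$, and add the two remaining half-lines. Let $\tilde X_i$ be the conditional mean of $X_i$ given the part in which it lies. From $EX_i^4\le3h^2$ and Jensen's inequality,
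$$\|X_i-\tilde X_i\|^2\le4h/\Delta^2,\qquad E\exp(\lambda\tilde X_i)\le\exp(\lambda^2h/2)\quad(\lambda\in\mathbb R).\tag{15}$$
Lemma 1 applies to $Z=(\tilde X_0,\dots,\tilde X_{k-1})$ with $\log A=O(\Delta^{3/2}\log\Delta)$.

Let $F$ consist of the sequences $(V_{U+t})_{t\ge0}$ and $(x_{U+t})_{t\ge1}$. The rule does not depend on time, so $F$ is independent of $Z$ given $V_U$. The chain rule and the independence of the $\tilde X_i$ now give
$$\sum_{i<k}I(\tilde X_i;F,\tilde X_0,\dots,\tilde X_{i-1})=I(Z;F)\le(1+o(1))\Delta/2.\tag{16}$$

To bound the $i$-th term from below, consider the following function of $F,\tilde X_0,\dots,\tilde X_{i-1}$:
$$\tilde Y_i=\sum_\alpha\lambda_\alpha\Big\{w_{U+r_\alpha-ih}-\sum_{s=U+1}^{U+r_\alpha-ih}x_s-\sum_{l<i}\tilde X_l\Big\}.$$
If we replace $\sum_{l<i}\tilde X_l$ by $\sum_{s=U-ih+1}^Ux_s$, we get $Y$ shifted in time by $U-ih$. The errors $X_l-\tilde X_l$ are independent and centered, so the two sums differ in norm by at most $2\sqrt{kh}/\Delta+\sqrt{2h}=o(\sqrt D)$. Therefore
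$$\|\tilde Y_i\|^2=\|Y\|^2+o(D).$$
Only the weights in $\tilde Y_i$ are correlated with $X_i$, and so $E[X_i\tilde Y_i]=h\kappa$. By (15) and $D/h\le\sqrt\Delta$,
$$E[\tilde X_i\tilde Y_i]=h\kappa+O(\sqrt{hD}/\Delta)=h(\kappa+o(1)).$$

We use the variational inequality $\mathrm{KL}(\nu'\|\nu)\ge E_{\nu'}\varphi-\log E_\nu e^\varphi$. Take $\nu$ to be the law of $\tilde X_i$, $\nu'$ its conditional law given $\tilde Y_i$, and $\varphi(x)=x\tilde Y_i/D$. Averaging over $\tilde Y_i$ and using (15),
$$I(\tilde X_i;\tilde Y_i)\ge\frac{E[\tilde X_i\tilde Y_i]}D-\frac{h\|\tilde Y_i\|^2}{2D^2}=\frac hD\Big(\kappa-\frac{\|Y\|^2}{2D}+o(1)\Big).$$
Since $kh/D\sim\Delta$, substitution in (16) proves (14). □

**Proof of Theorem 2, lower bound on the loss.** We may assume $\eta_M>0$ and scale so that $\min_{m<M}K(m)=1$. Then $\eta_M=M/\|w\|^2$. If $\|w\|^2>M+2D$ there is nothing to prove, so assume (9).

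Apply Lemma 2 to $Y=Y(M-2h)$. Since $\bar K(M-2h)\ge1$, we get $\|Y\|^2\ge(1-o(1))D$. By (13), $\|Y\|\le\|e_0\|+\sqrt{2h}$. Hence
$$\|e_0\|^2\ge(1-o(1))D.\tag{17}$$
Now (10) gives $\|w\|^2\ge M+(1-o(1))D$, that is, $\eta_M\le1-(1-o(1))/\Delta$. □

**Proof of Theorem 3.** Here $D=1/\varepsilon_{\rm opt}$ and $\|w\|^2=M+(1+o(1))D$. By (10) and (17),
$$\|e_0\|^2=(1+o(1))D,\qquad\sum_{m<M}|K(m)-1|=o(D).\tag{18}$$
This bounds the first sum in (6). It also shows that (14) is asymptotically an equality for $Y(M-2h)$. We perturb this choice in two ways.

First let $0\le j\le2h$. By (13), both $Y(M-2h)$ and $Y(M-2h-j)$ have squared norm $(1+o(1))D$. By Lemma 2, their average has squared norm at least $(1-o(1))D$. The parallelogram law shows that their difference has norm $o(\sqrt D)$. By (13) and stationarity,
$$\|e_j-e_0\|^2=o(D)\quad\text{uniformly for }0\le j\le2h.\tag{19}$$
For $i\ge0$, we have $E[(e_j-e_0)x_{-i}]=K(M+i+j)-K(M+i)$. Bessel's inequality and averaging over the shifts give
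$$\sum_{m\ge M}(\bar K(m)-K(m))^2=o(D).\tag{20}$$

Next let $0\le j\le CD$, and put
$$Q_j=Y(M-j)-Y(M+j)=e_{-j}-e_j+\sum_{s=-j+1}^jx_s,\qquad H_j=\frac1D\sum_{0\le i<j}K(M+i).$$
Then $\|Q_j\|^2=O(D)$. Stationarity gives $E[e_0e_{-j}]=E[e_0e_j]$, so by (18)
$$E[e_0Q_j]=\sum_{0\le i<j}K(M+i)+\sum_{s=1}^j(K(M-s)-1)=DH_j+o(D).$$
By (13) and (19), $\|Y(M-2h)-e_0\|=o(\sqrt D)$. For fixed $|\lambda|\le1$, Lemma 2 applied to $Y(M-2h)+\lambda Q_j$ therefore yields
$$2\lambda\{\bar K(M-j)-\bar K(M+j)-H_j\}\le O(\lambda^2)+o(1).$$
Taking $\lambda$ arbitrarily small and of either sign, we obtain, uniformly in $j$,
$$\bar K(M+j)=\bar K(M-j)-H_j+o(1).\tag{21}$$

Bessel's inequality also gives $\sum_{m\ge M}K(m)^2\le\|e_0\|^2$. Thus
$$\sum_{j\le CD}|\bar K(M-j)-1|\le\sum_{m<M+2h}|K(m)-1|\le o(D)+2h+\sqrt{2h}\,\|e_0\|=o(D).$$
Together with (20), (21) and the Cauchy–Schwarz inequality, this shows that
$$K(M+j)=1-H_j+\delta_j,\qquad\sum_{j\le CD}|\delta_j|=o(D).$$
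Consequently $1-H_{j+1}=(1-1/D)(1-H_j)-\delta_j/D$, with $H_0=0$. Hence $1-H_j=(1-1/D)^j+o(1)$ uniformly for $j\le CD$, which proves (6). □

We turn to the construction, where $D$ is again an integer parameter. We may ignore irreducibility and aperiodicity and work with any specified stationary law $\pi$. Indeed, delete the states of probability zero, and at each step redraw the state from $\pi$ with a small probability $\gamma$. The chain becomes irreducible and aperiodic, the law of the weight is unchanged, and $K(m)$ is multiplied by $(1-\gamma)^{m+1}$. We do this last, with $\gamma$ as small as we please.

**Lemma 3** *Let $D\to\infty$ and $N\ge D^{5/4}$. There is a rule with at most $\exp\{(1+o(1))N/(2D)\}$ states such that*
$$K(m)=1\quad(0\le m<N),\qquad\|w\|^2\le N+(1+o(1))D,\qquad\max|g|=O(N).$$

Proof. First consider the unstopped urn fed with independent fair signs $y_t$. Each $u_t$ is a sum of $D$ independent fair signs, so each of its fixed $L^k$ norms is $O(\sqrt D)$. We claim that
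$$\Pr\{\tau\le\ell\}=O(\mu^{-3/2}).\tag{22}$$
Put $\beta_s=u_{s-1}/D$, the conditional mean of $z_s$. From $\log(1+x)\le x-x^2/2+x^3/3$ we get, for $t\le\ell$,
$$\log\Lambda_t\le\sum_{s\le t}(z_s-\beta_s)\beta_s+\frac12\sum_{s\le\ell}\beta_s^2+\frac13\sum_{s\le\ell}|\beta_s|^3.\tag{23}$$
For martingale differences $d_s$, Burkholder's inequality gives
$$\Big\|\max_t\Big|\sum_{s\le t}d_s\Big|\Big\|_4=O\Big(\Big(\sum_s\|d_s\|_4^2\Big)^{1/2}\Big).$$
So the maximum over $t$ of the first sum in (23) has $L^4$ norm $O(\sqrt\mu)$. The third sum has $L^4$ norm $O(\ell D^{-3/2})=o(1)$.

For the second sum, note that
$$d_s=u_s^2-u_{s-1}^2+2u_{s-1}^2/D-2$$
is a martingale difference with $|d_s|\le6|u_{s-1}|+6$. Summation gives
$$\frac12\sum_{s\le\ell}\beta_s^2=\frac\ell{2D}+\frac{u_0^2-u_\ell^2+\sum_sd_s}{4D}.$$
The last fraction has $L^4$ norm $O(\sqrt\mu)$. Thus $\max_t\log\Lambda_t$ is at most $\mu/2$ plus a variable of $L^4$ norm $O(\sqrt\mu)$. Markov's inequality bounds the probability in (22) by $O(\mu^2/\mu^{7/2})$, as claimed.

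Now choose all codewords independently and uniformly, and include this choice in the averages. The word $y$ of step 1 consists of independent fair signs. Given the inputs, $u_0$ and $y$, each trial of step 2 succeeds with probability $1/(2e^R)$, and an accepted word has the law of the stopped urn. So $z$ follows a mixture of the stopped urn and the uniform law, in which the uniform law has a constant weight of at most $e^{-\mu}$.

Put $\rho_t=u_0+\sum_{s\le t}(y_s-z_s)$. In both parts of the mixture, the conditional law of $z_1,\dots,z_t$ depends only on $u_0,y_1,\dots,y_t$. Hence, if $t$ is a cell boundary, $\rho_t$ is independent of all inputs after position $t$ of the block.

For the stopped urn, $\rho_t=u_t$ up to time $\tau$. Afterwards it has independent centered increments of variance 2. For the uniform law, $E\rho_t^2=D+2t$. By (22) and Hoeffding's inequality, for $t\le\ell$,
$$E\rho_t^2\le D+3\ell\Pr\{\tau\le\ell\}+D^2\Pr\{\max_{s\le\ell}u_s^2>\ell\}+2\ell e^{-\mu}=(1+o(1))D.\tag{24}$$

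Run the rule with a uniformly distributed phase independent of the inputs, which makes it stationary. Since $x$ and $y$ have the same cell sums, (7) becomes
$$w_t=\sum_{t_1<s\le t}x_s+\rho_{t_1-t_0},\qquad N\le t-t_1<N+c.$$
Given the phase, the last term is independent of the inputs in the sum. On average over the codebook, we therefore have $K(m)=1$ for $m<N$ and, by (24), $\|w\|^2\le N+c+(1+o(1))D$. Here $c=o(D)$.

Each fixed codebook gives a vector $(K(0),\dots,K(N-1),\|w\|^2)$ in $\mathbb R^{N+1}$. By Carathéodory's theorem, the average vector is a convex combination of at most $N+2$ of them. Take the disjoint union of the corresponding rules, with that mixture of their stationary laws. This rule has exactly the averaged values.

It remains to count states. The logarithm of the number of possible records is $R+O(\log D)=(1+o(1))\mu/2$. So the logarithm of the number of states is at most
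$$\lceil N/\ell\rceil(1+o(1))\frac\mu2+\mu^2\log(2c+1)+\log\ell+\log(N+2)=(1+o(1))\frac N{2D},$$
where we used $N/D\ge D^{1/4}$. Finally, (7) gives $|w_t|\le N+2\ell+D=O(N)$. □

**Lemma 4** *Let an inner rule have $K(j)=1$ for $j<N$. Let $L\ge2$ and $M\le(N-d)L^2$, where $d>0$. The rule (8) has $2L-1$ times as many states, and $\|w'\|^2\le L^2(\|w\|^2+1)$. Its trace satisfies*
$$K'(m)\ge1-(1+\|w\|)\exp\{-d^2/(4N)\}\qquad(0\le m<M).$$

Proof. Put $\nu(a)=\max(L-|a|,0)/L^2$. One checks directly that $\nu\times\pi$ is stationary. Since $\nu$ is symmetric, the bound on $\|w'\|$ follows.

Let $T\ge0$ be the first time from 0 on at which the counter passes a sign, and let $\chi$ be this sign. Put
$$\omega_r=L\,E[x_0\chi;\,T=r].$$
Optional stopping gives $\sum_r\omega_r=E[x_0(a_{-1}+x_0)]=1$.

To see that $\omega_r\ge0$, condition on $a'=a_{-1}+x_0$. Given $a'$, the pair $(\chi,T)$ is independent of $x_0$, so
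$$\omega_r=L\sum_a\frac{\nu(a-1)-\nu(a+1)}2\,E[\chi;\,T=r\mid a'=a].$$
Both factors in each term are odd in $a$, and the first is nonnegative for $a>0$. So is the second: paths that reach 0 before time $T$ cancel by reflection, and all other paths have $\chi=1$. Thus $\omega$ is a probability distribution.

We now compute $K'(m)=E[x_0w'_m]$. By symmetry, $E[x_0;\,T=r]=0$ for all $r$. On $\{T>m\}$ the inner state has not moved, so it contributes nothing. The counter contributes $\sum_{r>m}\omega_r$, by optional stopping.

On $\{T=r\}$ with $r\le m$, the counter restarts from 0 and contributes nothing. Let $J_s$ be the number of signs passed in $s$ steps from 0. By reflection, these signs are independent and fair even given their times. If $j$ of them follow $\chi$, the conditional mean of the inner weight is $\pi P_\chi P^jg=\pi g+\chi K(j)$. Therefore
$$K'(m)=\sum_{r>m}\omega_r+\sum_{r\le m}\omega_r\,EK(J_{m-r})\ge1-(1+\|w\|)\Pr\{J_M\ge N\},$$
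where we used $|K(j)|\le\|w\|$.

The exit time $T'$ of a simple random walk from $(-L,L)$ has mean $L^2$ and second moment $(5L^4-2L^2)/3\le2L^4$. Hence $E\exp(-\lambda T'/L^2)\le\exp(-\lambda+\lambda^2)$ for $\lambda\ge0$. The event $J_M\ge N$ says that $N$ independent exit times have sum at most $M$. Its probability is at most $\exp(-\lambda d+N\lambda^2)$. Take $\lambda=d/(2N)$. □

**Proof of Theorem 2, attainment.** If $M\le\Delta^5$, use Lemma 3 with $N=M$ and $D=\lfloor M/\Delta\rfloor$. Its conditions hold because $D\to\infty$ and $N/D\ge\Delta\ge D^{1/4}$.

If $M>\Delta^5$, use Lemmas 3 and 4 with
$$L=\lceil\sqrt M/\Delta^2\rceil,\quad d=\Delta^{5/2},\quad N=\lceil M/L^2+d\rceil,\quad D=\lfloor N/\Delta\rfloor.$$
Then $N\sim\Delta^4$, $D\sim\Delta^3$ and $L^2N=M(1+O(\Delta^{-3/2}))$. We get $K'(m)\ge1-O(\Delta^2e^{-\Delta/5})$ for $m<M$, and $\|w'\|^2\le M(1+(1+o(1))/\Delta)$.

In both cases the efficiency is at least $1-(1+o(1))/\Delta$, and there are at most $\sqrt M\exp\{(1+o(1))\Delta/2\}$ states. The ratio of the largest weight to the norm of the weight is $O(\sqrt N)=O(\Delta^{5/2})$.

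Finally, carry out this construction with $(1-\gamma)\Delta$ in place of $\Delta$. For each fixed $\gamma\in(0,1)$, the number of states is eventually at most $\sqrt Me^{\Delta/2}=S$. Letting $\gamma\to0$ sufficiently slowly completes the proof. □

**Proof of Theorem 1.** We use the Cramér–Feller theorem [10] in the following form. Let $\Sigma$ be a sum of $k$ independent, identically distributed variables with mean 0, variance 1 and absolute value at most $B$. If $u\ge0$ and $(1+u)B/\sqrt k\to0$, then
$$\log\Pr\{\Sigma\le-u\sqrt k\}=\log\Phi(u)+O\big((1+u^3)B/\sqrt k\big).\tag{25}$$

Scale an admissible rule so that $\|w\|=1$. For fixed $i$, the input sequences $(s_i(t)s_j(t))_t$ with $j\ne i$ are independent. So (2) concerns a sum of $n-1$ independent copies of $w_tx_{t-m}$. Each has mean $K=K(m)$, variance $1-K^2$ and absolute value at most $n^{1/4}$.

Put $\zeta=n^{-1/5}$. We claim that, for large $n$,
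$$K\ge\frac{1+\zeta}{\sqrt{M_0}}\ \Rightarrow\ p_m\le p,\qquad K\le\frac{1-\zeta}{\sqrt{M_0}}\ \Rightarrow\ p_m>p.\tag{26}$$
If $|K|>1/2$, this follows from Hoeffding's inequality. Otherwise, $p_m$ is the probability that the standardized sum is at most $-u$, where $u=K\sqrt{(n-1)/(1-K^2)}$. In the first case of (26), $u\ge(1+\zeta/2)\theta$, and in the second, $u\le(1-\zeta/2)\theta$.

Apply (25) at the two points $(1\pm\zeta/2)\theta$. Since $1/2\le\theta=O(\sqrt{\log n})$, the error term is $O(n^{-1/4}\log^{3/2}n)=o(\zeta)$. The derivative of $\log\Phi$ is less than $-1/2$ on $[0,\infty)$, so at these points $\log\Phi$ differs from $\log p$ by at least $\zeta/8$. This proves (26).

Thus the capacity is at least $M$ if $\eta_M\ge(1+\zeta)^2M/M_0$, and only if $\eta_M\ge(1-\zeta)^2M/M_0$.

Let $\Delta_0=\log(S^2/M_0)$, and take $M=\lfloor M_0(1-\gamma/\Delta_0)\rfloor$ for a fixed $\gamma>0$. Then $\Delta=\Delta_0+o(1)=O(n^{1/20})$. Hence Theorem 2 applies, $\zeta=o(1/\Delta)$, and the rules constructed there are admissible. It follows that for large $n$ the capacity $M$ is attained if $\gamma>1$ and is impossible if $\gamma<1$. This is (3).

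For batch learning of $M$ patterns, the signed field in (2) is $n-1$ plus a sum of $(n-1)(M-1)$ independent fair signs. The same use of (25), with $B=1$ and $u=\sqrt{(n-1)/(M-1)}$, gives the capacity $M_0(1+O(\zeta))$. □

## 7 Conclusion

For unbiased patterns and local finite-state rules, we determined the optimal loss from forgetting in the range $S^2/M\to\infty$, $\log S=o(M)$. The constant-factor loss of [2] can be reduced to $(1+o(1))/\log(S^2/M)$ and no further. Reaching this value forces a delayed exponential decay, with $\varepsilon_{\rm opt}$ given by (5).

The closest results we know concern counting in a sliding window. Ben Basat et al. [4] treated additive error on worst-case inputs. Feng and Meng [11] treated mean-square error for a source in which each bit is a noisy copy of the bit $M$ steps earlier. For a squared error $D$ well below the variance of the count, they showed that a deterministic machine with a free clock needs $\Theta(M/(1+D)+\log M)$ bits. Their logarithmic term comes from [7].

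Their source and criterion differ from ours, but the same two costs appear. For our problem, Theorem 2 finds both constants and shows that the costs add. A relative loss $D/M$, with $1\ll D\ll M$, requires and is attained with
$$\log S=\tfrac12\log M+(1+o(1))\frac M{2D},$$
even when the second term is far smaller than the first. The rate $1/(2D)$ agrees, for large $D$, with the nonanticipative rate-distortion function of a Gaussian random walk [12][8]. Our lower bound, however, assumes only the second-moment conditions (9).

Several questions remain. Our optimal rule relies on randomized transitions and on codebooks whose existence is shown by averaging, and an explicit version would be desirable. We have not treated sparse patterns, or rules that also see the local field of the neuron. We also do not know whether admissibility can be removed from Theorem 1.
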